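\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{An Elementary Proof of a Sum-Capacity Theorem for the Interference Channel with a Half-Duplex Out-of-Band Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A half-duplex relay assists a two-user Gaussian interference channel over a separate band. Suppose that one destination sees weak interference, while the other sees sufficiently strong interference and hears the relay at least as well. Under these assumptions, and either of two conditions on the relay links, Sahin, Simeone and Erkip found the sum-capacity. A short proof of their theorem is given that needs neither the entropy power inequality nor the worst-case noise lemma. Two Gaussian channels are represented as different numbers of looks at one input through exchangeable, negatively correlated noise. Comparing them then requires only that conditioning reduces entropy. The proof also gives the sum-capacity when both conditions on the relay links fail, and it recovers the same authors' asymptotic result on interference forwarding.
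\end{abstract}

\section{Introduction}

Suppose that two wireless links disturb each other in a shared band, and that their terminals can also reach a common helper over a second radio. The helper first listens to the sources over a multiple access channel (MAC), and then addresses the destinations over a broadcast channel (BC). These two phases form the out-of-band relay channel (OBRC), which runs in parallel with the interference channel (IC). The whole network is called the IC-OBR. The main result of Sahin, Simeone and Erkip \cite[Prop.~2]{SSE} gives its sum-capacity in a regime where it is optimal to send independent messages in the two bands. A longer treatment of the model is \cite{SSE2}, and a constant-gap result for the symmetric network is \cite{TY}. The converse in \cite{SSE} combines the conditional entropy power inequality (EPI) with the worst-case noise lemma \cite{DC}. The direct part uses five submessages and Fourier--Motzkin elimination.

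Two lines of work bear on a simpler proof. The first concerns \emph{Gaussian converses}. The theorem contains Bergmans' converse for the Gaussian BC \cite{Bergmans} (see Sec.~\ref{sec:cap}), so every proof has to account for that result. The usual route is the EPI, proved through Fisher information and de Bruijn's identity \cite{Stam} or through a transport map \cite{RioulEPI}. Guo, Wu, Shamai and Verd\'u \cite{GWSV} avoid the EPI by differentiating both the mutual information and the minimum mean-square error with respect to the signal-to-noise ratio. Geng and Nair \cite{GN} show that an optimal input exists and then identify it by a rotation argument. Rioul \cite[Lemma~4]{RioulCorner} notes that data processing for divergence is enough at one corner point of the IC. His lemma covers the endpoint $q=P$ of Lemma~1 below, whereas the relay needs every $q$.

The second line concerns \emph{exchangeable random variables}. Their joint entropy per variable cannot increase with the number of variables, which is a special case of Han's inequality \cite{Han}. Kamath and Nair \cite{KN} used a chain-rule argument of this kind to obtain the sharp data processing constant $k/m$ between sums of $k$ and of $m$ i.i.d.\ variables. Theirs is the closest precedent we know for our method, and we borrow from it the idea of comparing $k$ exchangeable pieces with $m$.

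In this paper, we choose a noise covariance for which this monotonicity is exactly the comparison needed by the converse. The proof of the comparison consists of one determinant and the chain rule. It involves no derivative of an information measure, no transport map and no extremizer. Used once in each band, it replaces both tools of \cite{SSE}. The direct part reduces to one explicit rate point. We thus prove \cite[Prop.~2]{SSE} in full. Its assumptions on the interference and on the order of the BC gains, (\ref{weak}) and (\ref{strong}) below, are kept, while its conditions comparing the MAC with the BC are removed. The limiting sum-capacity of \cite[Prop.~3]{SSE} follows from the same bound.

\section{System Model}

Source $S_i$, $i=1,2$, has a message $W_i$ of rate $R_i$ for destination $D_i$. The messages are independent and uniform. Source $S_i$ maps $W_i$ to codewords $X_i\in\mathbb{R}^n$ and $X_{iR}\in\mathbb{R}^{\eta_{MAC}n}$. The relay maps its observation $Y_R$ to $X_R\in\mathbb{R}^{\eta_{BC}n}$. All signals are whole blocks, and integer rounding is ignored. The channel is
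\begin{align*}
Y_1&=X_1+a_{21}X_2+Z_1, & Y_R&=b_1X_{1R}+b_2X_{2R}+Z_R,\\
Y_2&=X_2+a_{12}X_1+Z_2, & Y_{Ri}&=c_iX_R+Z_{Ri},
\end{align*}
where the noises are independent standard Gaussian vectors. Destination $D_i$ decodes from $(Y_i,Y_{Ri})$. The expected powers per symbol of $X_i$, $X_{iR}$ and $X_R$, averaged over the block, are at most $P_i$, $P_{iR}$ and $P_R$.\footnote{This is the normalization that matches the rate formulas of \cite{SSE}. The constraints displayed there divide the OBRC energies by $n$. To adopt that convention, replace $P_{iR}$ by $P_{iR}/\eta_{MAC}$ and $P_R$ by $P_R/\eta_{BC}$ throughout.} The sum-capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ over pairs achievable with vanishing error probability. The allocation $(\eta_{MAC},\eta_{BC})$ is fixed until Sec.~\ref{sec:var}.

We write $\C(x)=\frac12\log_2(1+x)$. For $|\beta|\le|\alpha|$, the ratio $(1+\alpha^2x)/(1+\beta^2x)$ is nondecreasing, and so
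\begin{equation}
\C(\alpha^2x)-\C(\beta^2x)\quad\text{is nondecreasing in }x\ge0. \label{mono}
\end{equation}

\section{Scenario and Achievable Strategies}\label{sec:scen}

The regime of \cite[Prop.~2]{SSE} is
\begin{gather}
|a_{12}|\le1,\qquad |c_2|\le|c_1|, \label{weak}\\
a_{21}^2\ge\frac{1+P_1}{1+a_{12}^2P_1}. \label{strong}
\end{gather}
The only coding theorem we need is successive decoding of independent Gaussian codebooks in unit-variance noise \cite{EGK}. A codeword received with power $S$ can be decoded, and then subtracted, at any rate below $\C(S/(1+S'))$, where $S'$ is the received power of the other codewords not yet subtracted. This gives a rate pair for each part of the network. As usual, all rates are understood up to an arbitrarily small loss.

(\textit{i}) On the IC, the pair $\big(\C(P_1),\,\C(P_2/(1+a_{12}^2P_1))\big)$ is achievable under (\ref{strong}). Destination $D_2$ treats $X_1$ as noise. Condition (\ref{strong}) lets $D_1$ decode $X_2$ first and then $X_1$. The sum-rate is
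\[
C_{IC}=\C(P_1)+\C(a_{12}^2P_1+P_2)-\C(a_{12}^2P_1),
\]
which in this regime is the known sum-capacity without a relay \cite{MK}.

(\textit{ii}) On the MAC, decoding $S_2$ first gives the pair $(A_1,A-A_1)$, where
\[
A_1=\eta_{MAC}\,\C(b_1^2P_{1R}),\qquad A=\eta_{MAC}\,\C(b_1^2P_{1R}+b_2^2P_{2R}).
\]

(\textit{iii}) On the BC, the relay adds a codeword of power $\xi P_R$ for $D_1$ to one of power $(1-\xi)P_R$ for $D_2$, with $0\le\xi\le1$. Both destinations decode the latter first. For $|c_2|\le|c_1|$ this gives the pair
\[
B_1(\xi)=\eta_{BC}\,\C(c_1^2\xi P_R),\qquad
B_2(\xi)=\eta_{BC}\,\C\Big(\frac{c_2^2(1-\xi)P_R}{1+c_2^2\xi P_R}\Big)
=\eta_{BC}\big[\C(c_2^2P_R)-\C(c_2^2\xi P_R)\big].
\]

The results are stated in terms of $C_{IC}$, $A$ and
\begin{equation}
B=\max_{0\le\xi\le1}\big\{\min\{A_1,B_1(\xi)\}+B_2(\xi)\big\}. \label{B}
\end{equation}

\section{Outer Bounds}

The converse rests on one comparison. If an input conveys as much as a Gaussian input of power $q$ over one channel, then it conveys at least as much as that Gaussian input over any weaker channel.

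\textbf{Lemma 1:} Let $X$ be a random vector in $\mathbb{R}^d$ with $E\|X\|^2\le dP$, let $T$ be any random variable, and let $Z$ be standard Gaussian and independent of $(X,T)$. If $|\beta|\le|\alpha|$, there is a $q\in[0,P]$ such that
\[
I(X;\alpha X+Z|T)=d\,\C(\alpha^2q)\qquad\text{and}\qquad I(X;\beta X+Z|T)\ge d\,\C(\beta^2q).
\]

\emph{Proof:} Appendix A.

The statement is classical: it is what Bergmans \cite{Bergmans} derives from the EPI. Our contribution is its proof. We observe $X$ repeatedly, through noises with pairwise covariance $-Q$. For a Gaussian input of power $Q$, the noise covariance would cancel the signal covariance, and the observations would be i.i.d. For any other input they remain exchangeable, so their entropy per observation can only fall. Fewer observations make up the weaker channel, and more make up the stronger one.

\textbf{Proposition 1 (Sum-rate bound):} Under (\ref{weak}), and for every $a_{21}$,
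\[
C_{\rm sum}\le C_{IC}+\min\{A,B\}.
\]

\emph{Proof:} Appendix A.

\section{Capacity Results}\label{sec:cap}

We show that the bound is attained under (\ref{strong}), and that without (\ref{strong}) it is attained in a limit.

\subsubsection{Optimality of Separable Encoding}
A scheme is separable if the IC and the OBRC carry independent messages.

\textbf{Proposition 2:} Under (\ref{weak}) and (\ref{strong}),
\begin{equation}
C_{\rm sum}=C_{IC}+\min\{A,B\}, \label{main}
\end{equation}
and a separable scheme with a decode-and-forward relay achieves it. Explicitly:
\begin{itemize}
\item[(a)] If $A_1\ge B_1(1)$, then $C_{\rm sum}=C_{IC}+\eta_{BC}\,\C(c_1^2P_R)$.
\item[(b)] If $A_1<B_1(1)$ and $A-A_1\ge B_2(\xi^*)$ for a maximizer $\xi^*$ in (\ref{B}), then $C_{\rm sum}=C_{IC}+B$.
\item[(c)] In all other cases, $C_{\rm sum}=C_{IC}+A$.
\end{itemize}

\emph{Proof:} The converse is Proposition 1. The rest is in Appendix B.

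Since $A-A_1=\eta_{MAC}\,\C\big(b_2^2P_{2R}/(1+b_1^2P_{1R})\big)$, cases (a) and (b) are exactly the two assertions of \cite[Prop.~2]{SSE}. Case (c), where the MAC sum-rate is the bottleneck, is not covered there.

To see that the theorem contains Bergmans' converse, take $P_1=P_2=0$ and $b_2$ large. Given an achievable BC pair $(R_1,R_2)$ with $R_1=B_1(\xi)<B_1(1)$, choose $b_1$ so that $A_1=R_1$. The relay can then decode and forward at these rates, and (b) gives $R_1+R_2\le B=R_1+B_2(\xi)$.

\subsubsection{Optimality of Non-Separable Encoding}
When (\ref{strong}) fails, the relay can help $D_1$ by passing on the message that interferes with it. This is called interference forwarding. The next statement is the capacity assertion of \cite[Prop.~3]{SSE}.\footnote{That proposition also lists an achievable region, which we neither use nor reprove. As printed it needs further constraints, since for $P_R=0$ it can contain points with $R_1>\C(P_1)$.}

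\textbf{Proposition 3:} Let $|a_{12}|\le1$ and $\eta_{MAC},\eta_{BC},P_{2R},P_R>0$, and let $a_{21}$ be arbitrary. As $b_2,c_1\to\infty$ with the other parameters fixed,
\[
C_{\rm sum}\to C_{IC}+A_1+\eta_{BC}\,\C(c_2^2P_R),
\]
and decode-and-forward with interference forwarding attains this limit.

\emph{Proof:} Appendix B.

\section{Variable Bandwidth Allocation}\label{sec:var}

Conditions (\ref{weak}) and (\ref{strong}) do not involve the allocation. Suppose that they hold and that any fixed split $\eta_{MAC}+\eta_{BC}=\eta$ may be chosen. The sum-capacity is then the supremum of (\ref{main}) over the splits, and separable coding remains optimal. The numerical example of \cite[Sec.~VI]{SSE} has $a_{12}=0.5$, $a_{21}=1.8$, $P_1=10$, $c_1=2$ and $c_2=0.3$, so it satisfies both conditions. The bounds computed there meet for $b_1\ge2$. By Proposition 2, separable coding is sum-rate optimal in that example for every $b_1$.

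\section{Concluding Remarks}

In the regime (\ref{weak})--(\ref{strong}), the converse for the IC-OBR needs only Fano's inequality, the chain rule, data processing and the Gaussian maximum entropy bound. One auxiliary variable separates the two bands, and one comparison of Gaussian channels serves in both. For finite relay gains outside this regime, we make no claim that the bound is tight.

\section*{Appendix}

\section*{A. Proof of Lemma 1 and Proposition 1}

\emph{Proof of Lemma 1.} Write $J(g)=I(X;gX+Z|T)$, which depends only on $|g|$. By the maximum entropy bound, $0\le J(\alpha)\le d\,\C(\alpha^2P)$. Hence $J(\alpha)=d\,\C(\alpha^2q)$ for some $q\in[0,P]$. The claimed inequality is trivial unless $q>0$ and $0<|\beta|<|\alpha|$, which we now assume.

The ratio $(Q+\alpha^{-2})/(Q+\beta^{-2})<1$ is continuous and strictly increasing in $Q$, so it is rational for a dense set of $Q\in(0,q)$. It suffices to prove $J(\beta)\ge d\,\C(\beta^2Q)$ for these $Q$. Fix one, and choose integers $1\le k<m$ with
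\[
s:=k(Q+\beta^{-2})=m(Q+\alpha^{-2}).
\]
For $1\le j\le m$ put $v_j=s/j-Q$. Then $v_k=\beta^{-2}$ and $v_j\ge v_m=\alpha^{-2}>0$. The $j\times j$ matrix $K_j=s\mathbf{I}-Q\mathbf{1}\mathbf{1}^{\mathsf T}$ has the eigenvalue $s$ with multiplicity $j-1$, and the eigenvalue $s-jQ=jv_j$. It is therefore positive definite, and
\[
\det K_j=\frac{s^j}{1+Q/v_j}.
\]

Take $N_1,\dots,N_m\in\mathbb{R}^d$, independent of $(X,T)$, with joint law $\mathcal N(0,K_m)$ in each of the $d$ coordinates and independent across coordinates. Let $V_i=X+N_i$. Per coordinate, the average $\bar N$ of $N_1,\dots,N_j$ has variance $v_j$, and its covariance with each of $N_1,\dots,N_j$ is also $v_j$. So $\bar N$ is uncorrelated with the differences $N_i-\bar N$, $i\le j$, and these differences are therefore independent of $(X,T,\bar N)$. Observing $V_1,\dots,V_j$ is the same as observing $X+\bar N$ and the differences. Consequently
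\begin{align}
H_j:=h(V_1,\dots,V_j|T)&=I(X;V_1,\dots,V_j|T)+h(N_1,\dots,N_j)\notag\\
&=J(v_j^{-1/2})-d\,\C(Q/v_j)+\frac{jd}{2}\log_2(2\pi es). \label{Hj}
\end{align}
In particular, every $H_j$ is finite. The $V_i$ are exchangeable given $T$, and conditioning reduces entropy, so
\[
h(V_{j+1}|V_1,\dots,V_j,T)\le h(V_{j+1}|V_2,\dots,V_j,T)=h(V_j|V_1,\dots,V_{j-1},T).
\]
By the chain rule, $H_j/j$ is the average of the first $j$ terms of this nonincreasing sequence. Thus $H_k/k\ge H_m/m$, which by (\ref{Hj}) reads
\[
\frac{J(\beta)-d\,\C(\beta^2Q)}{k}\ \ge\ \frac{J(\alpha)-d\,\C(\alpha^2Q)}{m}.
\]
The right side is positive because $Q<q$. \hfill$\Box$

\medskip
\emph{Proof of Proposition 1.} Write $a=a_{12}$, and take a sequence of codes with vanishing error probability. The error probability at either destination does not depend on how $Z_1$ and $Z_2$ are coupled (Sato's observation \cite{Sato}). We may therefore take $Z_2=aZ_1+\sqrt{1-a^2}\,Z'$, where $Z'$ is a new independent standard Gaussian vector. Set
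\[
T=(W_2,\,X_1+Z_1),\qquad nr_1=I(W_1;Y_{R1}|T),\qquad nr_2=I(T;Y_{R2}).
\]
Knowing $T$ is the same as knowing $(W_2,Y_1)$, the pair on which \cite{SSE} also conditions. Since $Y_2=X_2+a(X_1+Z_1)+\sqrt{1-a^2}\,Z'$, the chain $(W_2,Y_2)\to T\to Y_{R2}$ is Markov. Hence $I(W_2;Y_{R2}|Y_2)\le I(W_2,Y_2;Y_{R2})\le nr_2$. Fano's inequality and the chain rule now give, with $\epsilon_n\to0$,
\begin{align*}
n(R_1-\epsilon_n)&\le I(W_1;Y_1,Y_{R1}|W_2)=I(X_1;X_1+Z_1)+nr_1,\\
n(R_2-\epsilon_n)&\le I(W_2;Y_2,Y_{R2})\le I(X_2;Y_2)+nr_2.
\end{align*}
It remains to bound the two IC terms together by $nC_{IC}$, and $r_1+r_2$ by $\min\{A,B\}$. In the maximum entropy bounds below, the variances of the two sources' signals add, because the messages are independent.

\emph{The IC.} Apply Lemma 1 to $X_1$, with no conditioning and $(\alpha,\beta)=(1,a)$. For some $q\le P_1$,
\begin{align*}
I(X_1;X_1+Z_1)+I(X_2;Y_2)&=I(X_1;X_1+Z_1)-I(X_1;aX_1+Z_2)+I(X_1,X_2;Y_2)\\
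&\le n\big[\C(q)-\C(a^2q)+\C(a^2P_1+P_2)\big]\le nC_{IC},
\end{align*}
where the last step is (\ref{mono}).

\emph{The MAC.} The chain $(W_1,T)\to Y_R\to X_R\to Y_{Ri}$ is Markov. Moreover, $T$ determines $X_{2R}$, $W_1$ determines $X_{1R}$, and $Z_R$ is independent of $(W_1,T)$. By data processing and maximum entropy,
\begin{align*}
nr_1&\le I(W_1;Y_R|T)=h(b_1X_{1R}+Z_R|T)-h(Z_R)\le nA_1,\\
n(r_1+r_2)&\le I(W_1;Y_R|T)+I(T;Y_R)=h(Y_R)-h(Z_R)\le nA.
\end{align*}

\emph{The BC.} Apply Lemma 1 to $(X_R,T)$ with $(\alpha,\beta)=(c_1,c_2)$, and write the resulting $q$ as $\xi P_R$ with $0\le\xi\le1$. By the same Markov chain and maximum entropy,
\begin{align*}
nr_1&\le I(X_R;Y_{R1}|T)=nB_1(\xi),\\
nr_2&=I(X_R;Y_{R2})-I(X_R;Y_{R2}|T)\le nB_2(\xi).
\end{align*}
Together with $r_1\le A_1$, this gives $r_1+r_2\le\min\{A_1,B_1(\xi)\}+B_2(\xi)\le B$. \hfill$\Box$

\section*{B. Proof of Propositions 2 and 3}

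\emph{Proof of Proposition 2.} Let $\xi_0$ be the largest $\xi\in[0,1]$ with $B_1(\xi)\le A_1$. By continuity, either $\xi_0=1$ or $B_1(\xi_0)=A_1$. Up to $\xi_0$, the function maximized in (\ref{B}) is $B_1+B_2$, which is nondecreasing by (\ref{mono}). Beyond $\xi_0$ it is $A_1+B_2$, which is nonincreasing. Hence $\xi_0$ is a maximizer, and $B=B_1(\xi_0)+B_2(\xi_0)$.

Use the IC as in Sec.~\ref{sec:scen}(\textit{i}), at sum-rate $C_{IC}$. Over the OBRC, send two further independent messages at rates
\[
\rho_1=B_1(\xi_0),\qquad \rho_2=\min\{A-A_1,\,B_2(\xi_0)\}.
\]
The relay can decode them by Sec.~\ref{sec:scen}(\textit{ii}) and deliver them by Sec.~\ref{sec:scen}(\textit{iii}). If $\xi_0=1$, then $\rho_2=0$ and $\rho_1=B\le A_1\le A$. Otherwise $\rho_1=A_1$ and $B=A_1+B_2(\xi_0)$. Either way $\rho_1+\rho_2=\min\{A,B\}$, which with Proposition 1 proves (\ref{main}).

In case (a), $\xi_0=1$ and $B=B_1(1)\le A$. In case (b), $B\le A_1+B_2(\xi^*)\le A$. In case (c), $\xi_0<1$ and the maximizer $\xi_0$ violates the second condition in (b), so $B=A_1+B_2(\xi_0)>A$. \hfill$\Box$

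\medskip
\emph{Proof of Proposition 3.} Once $c_1\ge|c_2|$, Proposition 1 gives $C_{\rm sum}\le C_{IC}+B\le C_{IC}+A_1+B_2(0)$, which is the claimed limit.

For the direct part, use the IC rates of Sec.~\ref{sec:scen}(\textit{i}), and let $\rho=\C(P_2/(1+a_{12}^2P_1))$ be the rate of the IC message of $S_2$. Fix $\xi\in(0,1]$. For all large $b_2$ and $c_1$,
\[
A-A_1\ge\rho+B_2(\xi)\qquad\text{and}\qquad B_1(\xi)\ge A_1+\rho.
\]
By the first inequality, the relay can decode three messages: a new one of rate $A_1$ from $S_1$, the IC message of $S_2$, and a new one of rate $B_2(\xi)$ from $S_2$. By the second, it can deliver the first two to $D_1$ and the third to $D_2$. Destination $D_1$ then subtracts $a_{21}X_2$ from $Y_1$, so (\ref{strong}) is not needed. The sum-rate is $C_{IC}+A_1+B_2(\xi)$. Let $b_2,c_1\to\infty$ and then $\xi\to0$. \hfill$\Box$

\end{document}
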